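# Matrix Completion by Gradient Descent from a Standard Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to complete a low-rank matrix is to write it as a product of two thin factors, draw the factors at random, and run gradient descent on the squared error over the observed entries. Existing running-time guarantees change this procedure. They add a penalty and random perturbations, start from a spectral estimate, or shrink the random start by a power of the dimension. We prove that none of these changes is needed. Let $M$ be an $n\times d$ matrix ($n\ge d$) with rank $r$, incoherence $\mu$ and condition number $\kappa$. Given $n\cdot\mathrm{poly}(\mu,r,\kappa,\log n)$ random entries, gradient descent started from Gaussian factors *as large as the solution* converges to $M$. It reaches relative error $\epsilon$ in $\mathrm{poly}(\mu,r,\kappa,\log n)\log(1/\epsilon)$ iterations.

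The proof rests on two facts. First, the squared row norms of the iterates grow at most linearly in time, which keeps the iterates incoherent without a penalty. Second, the dynamics become stable once a low-dimensional part of the trajectory is frozen. Gaussian concentration and a reflection symmetry then show that sampling error cannot erase the small initial correlation with the solution.

The conditions on the data are deterministic, so dependent observations are allowed. As an application, randomly initialized gradient descent solves one-sided matrix completion from a constant number of entries per row in polylogarithmically many iterations, with no generative model for the rows.

## 1 Introduction

A low-rank matrix with incoherent singular vectors is determined by a small random sample of its entries (Candès and Recht, 2009). In applications, it is usually recovered by fitting a factorization $LR^\top$ with a gradient method from a random starting point.

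We analyze the plainest version of this method. The loss is the squared error on the observed entries, and every step uses the same observations. The starting point is Gaussian and may have the same size as the true factors. There is no penalty, balancing term, projection or injected noise.

Our motivation comes from *one-sided matrix completion* (Cao, Liang and Valiant, 2023), where each row of a tall matrix $M$ reveals only a few entries and the goal is to estimate $T=M^\top M/n$. Zhang, Zhang, Nguyen and Lan (2026) fit $XX^\top$ to the Hájek estimate of $T$ by gradient descent from $\mathcal N(0,1/d)$ entries. They prove that local minimizers of a penalized loss are accurate when every row of $M$ is one of $r$ fixed vectors. They leave open both the running time of gradient descent and the case of general rows.

The classical theory has the same gap. Gradient descent avoids strict saddles in the limit (Lee et al., 2016), but it can take exponential time to pass them (Du et al., 2017). A benign landscape therefore gives no useful time bound. For phase retrieval, Chen, Chi, Fan and Ma (2019) proved fast convergence from a standard random start. Extending this to other problems is among the open questions in the survey of Chi, Lu and Chen (2019). To our knowledge, no such result was known for matrix completion at near-linear sample size, even in rank one.

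There are two obstacles.

1. The sampled loss resembles the full loss only at incoherent points. Without a penalty, nothing obviously keeps the iterates there. The usual leave-one-out argument compares nearby trajectories, and these separate near saddles.
2. The initial correlation with the solution is about $d^{-1/2}$, while the relative sampling error is $1/\mathrm{polylog}(n)$. An error of that size could cancel the signal. It also depends nonlinearly on the initialization from the first step onward.

We remove the first obstacle with an elementary inequality for row norms. For the second, we treat the projection of the trajectory onto the true subspace as an external input. Given this input, the iterates are Lipschitz functions of the Gaussian initialization, and there are few enough inputs for a union bound. Symmetry then forces the error in each direction to be small *relative to the signal in that direction*.

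**Table 1.** Guarantees for gradient descent on factored matrix completion at near-linear sample size. PSD means positive semidefinite.

| Reference | Start | Penalty | Target | Time bound |
|---|---|---|---|---|
| Ge et al. (2016); Chen and Li (2019); Zhang et al. (2026) | landscape result | row norms | PSD | no |
| Ma et al. (2020) | spectral | none | PSD | yes |
| Chen, Liu and Li (2020) | spectral | balancing | rectangular | yes |
| Kim and Chung (2023) | random, polynomially small | none | PSD, rank one | yes |
| Ma and Fattahi (2024) | random, polynomially small | none | PSD | yes |
| This paper | random, small or full size | none | PSD or rectangular | yes |

**Summary of contributions.**

1. We prove that gradient descent from a standard random initialization completes rectangular matrices exactly. For bounded $\mu,r,\kappa$, it needs near-linear samples and time (Theorem 3.1).
2. We give a running-time guarantee for one-sided completion of every incoherent low-rank matrix (Theorem 3.2).
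3. We derive both from a theorem in which only the initialization is random (Theorem 3.4). It also covers deterministic sampling patterns and an overspecified rank.

Our bounds are not sharp. The polynomials have large degree, the step size is inverse polylogarithmic, and the dependence on the inverse failure probability is polynomial.

**Organization.** Section 2 sets up the problem and Section 3 states the results. Section 4 explains the proof and gives extensions. Sections 5 and 6 discuss related work and open questions. Appendices A and B contain the complete proofs.

## 2 Preliminaries and Notations

Let $M=U_M\Sigma_MV_M^\top$ be an $n\times d$ matrix with $n\ge d\ge3$ and nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$. We assume throughout that $M$ is *$\mu$-incoherent*: the rows of $U_M$ and $V_M$ have squared norm at most $\mu r/n$ and $\mu r/d$, respectively. Each entry is observed independently with probability $p$. The operator $P_\Omega$ sets the unobserved entries to zero.

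**Losses.** To recover $M$, we use
$$\ell(L,R)=p^{-1}\|P_\Omega(LR^\top-M)\|_F^2,\qquad L\in\mathbb R^{n\times k},\ R\in\mathbb R^{d\times k}.\tag{1}$$
For the one-sided problem, let $n_{ij}$ count the rows in which columns $i$ and $j$ are both observed. The Hájek estimate $\widehat T_{ij}$ is the average of $M_{ai}M_{aj}$ over these rows $a$, or zero if there are none. We use
$$\ell(X)=\frac14\sum_{i,j}\frac{n_{ij}}{\mathbb E n_{ij}}\big(\langle X_i,X_j\rangle-\widehat T_{ij}\big)^2,\qquad X\in\mathbb R^{d\times k}.\tag{2}$$
Unlike the loss of Zhang et al., this one has no penalty. It weights each pair by its count, as Cao et al. do.

**A common form.** Both losses can be written as
$$\ell(X)=\frac14\sum_{i,j=1}^m W_{ij}\big(\langle X_i,X_j\rangle-Y_{ij}\big)^2,\qquad X\in\mathbb R^{m\times k},\tag{3}$$
with $W,Y$ symmetric and $W_{ij}\ge0$. We distinguish two cases.

- *Symmetric:* $m=d$, $J=0$, and $w_i=1/d$.
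- *Rectangular:* $m=n+d$ and $J=\mathrm{diag}(I_n,-I_d)$. Here $w_i=1/n$ for $i\le n$ and $w_i=1/d$ otherwise.

Put $D=\mathrm{diag}(w)$. The ideal weights are $\overline W_{ij}=1-J_{ii}J_{jj}$, and we require $W_{ij}=0$ whenever $\overline W_{ij}=0$. The target is a rank-$r$ positive semidefinite matrix $T=U\Sigma U^\top$, where $U^\top U=I_r$ and $U^\top JU=0$. Let $\sigma$ be its smallest nonzero eigenvalue. Define
$$E=XX^\top-T,\quad \mathcal E=\overline W\circ E=E-JEJ,\quad \Xi=W-\overline W,\quad \Delta=W\circ(Y-T).$$
Then
$$\nabla\ell(X)=(\mathcal E+N)X,\qquad N=\Xi\circ E-\Delta.\tag{4}$$
The ideal loss $\bar\ell(X)=\frac14\langle E,\mathcal E\rangle$ has gradient $\mathcal EX$, so $N$ represents the sampling error.

Loss (2) is the symmetric case with $Y=\widehat T$. Loss (1) is the rectangular case with $X=\binom LR$, $U=2^{-1/2}\binom{U_M}{V_M}$, $\Sigma=2\Sigma_M$, $Y=T$, and $W_{ij}=2/p$ on observed pairs. In that case $\|\mathcal E\|_F=\sqrt8\,\|LR^\top-M\|_F$.

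**Notations.** Subscripts $i,j$ denote rows, and subscripts $t,s,l$ denote time. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\circ$ for the entrywise product. Lipschitz constants refer to the Frobenius norm. Incoherence is measured by $\|X\|_\flat=\max_i\|X_i\|/\sqrt{w_i}$.

## 3 Recovery Guarantees

> **Algorithm 1: Gradient descent from a random initialization**
>
> **Require:** Width $k$, scale $\alpha$, step size $\eta$.
>
> 1. Draw row $i$ of $X_0$ from $\mathcal N(0,\alpha^2w_iI_k)$, independently for each $i$.
> 2. For $t=0,1,\dots$, set $X_{t+1}=X_t-\eta\nabla\ell(X_t)$.

Each column of each initial factor has norm about $\alpha$. For loss (1), the choice $\alpha^2\asymp\sigma_1$ matches the size of the solution.

### 3.1 Exact Completion

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. Let $\gamma\in(0,1/2)$ and $\alpha^2\ge n^{-10}\sigma_1$. Set*
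$$\bar\sigma=\max\{\sigma_1,\alpha^2\},\qquad\kappa=\bar\sigma/\sigma_r,\qquad\Gamma=\mu r\kappa\gamma^{-1}\log n.$$
*Suppose $p\ge\Gamma^c/d$ and $0<\eta\le\Gamma^{-c}/\bar\sigma$. With probability at least $1-\gamma$, Algorithm 1 on loss (1) with $k=r$ satisfies*
$$\|L_tR_t^\top-M\|_F\le\sigma_r\,e^{-\eta\sigma_rt/c}\qquad\text{for all }t\ge\frac{c\log n}{\eta\sigma_r}.$$

*Algorithmic implications.* When $\alpha^2\le\sigma_1$, the parameter $\kappa$ is the usual condition number. Each iteration costs $O(r)$ operations per observed entry. At the smallest allowed $p$ and the largest allowed $\eta$, relative error $\epsilon$ therefore costs $n\Gamma^{O(1)}\log(1/\epsilon)$ operations.

### 3.2 One-Sided Completion

**Theorem 3.2.** *There are absolute constants $c,c'$ with the following property. Let $T=M^\top M/n$ have nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. Let $p=C/d$ with $C\ge2$, let $\gamma,\epsilon\in(0,1/2)$, and let $\alpha^2\ge d^{-10}\lambda_1$. Set*
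$$\bar\lambda=\max\{\lambda_1,\alpha^2\},\qquad\kappa=\bar\lambda/\lambda_r,\qquad\Gamma=C\mu r\kappa\gamma^{-1}\log n.$$
*Suppose $d\ge\Gamma^c$, $n\ge\Gamma^cd/\epsilon^2$ and $0<\eta\le\Gamma^{-c}/\bar\lambda$. With probability at least $1-\gamma$, Algorithm 1 on loss (2) with $k=r$ satisfies*
$$\|X_tX_t^\top-T\|_F\le\epsilon\lambda_r\qquad\text{at }t=\Big\lceil\frac{c'\log n}{\eta\lambda_r}\Big\rceil.$$

Subject to incoherence, the rows of $M$ may be arbitrary combinations of the latent factors. The conclusion concerns an explicit iterate, rather than a local minimizer that the algorithm may or may not reach.

### 3.3 A Deterministic Condition

Dividing $T,Y,\alpha^2$ by a constant and multiplying $\eta$ by it only rescales the iterates. We may therefore assume that $\|T\|\le1$ and $\alpha\le1$.

**Assumption 3.3.** The following hold for parameters $K,\delta$ and every $i$.

1. *Size:* $r\le k\le K$, $1/\sigma\le K$, $\log(m/\alpha)\le K$, and $\|U\|_\flat^2\le K$.
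2. *Row sums:* $\sum_jW_{ij}w_j\le K$ and $\sum_jW_{ij}Y_{ij}^2\le Kw_i$.
3. *Spectral gap and noise:* $\|D^{1/2}\Xi D^{1/2}\|\le\delta$ and $\|\Delta\|\le\delta$.

**Theorem 3.4.** *There are absolute constants $K_0,c_0,c_1$ with the following property. Suppose Assumption 3.3 holds with $K\ge K_0$ and $\max\{\delta,\eta,d^{-1/2}\}\le K^{-c_0}$. Put $\tau_0=c_1\sigma^{-1}\log(m/\alpha)$. With probability at least $1-1/K$ over $X_0$:*

**(a)** *If $k=r$, then $\|\mathcal E_t\|_F\le e^{-\sigma\eta t/200}+K^{c_1}\delta$ whenever $\tau_0\le\eta t\le K^3$.*

**(b)** *If $k=r$, $\Delta=0$, and $\|\sum_j\Xi_{ij}U_jU_j^\top\|\le\delta$ for all $i$, then $\|\mathcal E_t\|_F\le e^{-\sigma\eta t/200}$ whenever $\eta t\ge\tau_0$.*

**(c)** *If $k\ge r$, then $\|\mathcal E_t\|_F\le K^{-2}$ whenever $K^3/2\le\eta t\le K^3$.*

**(d)** *$\|\mathcal E_t\|\ge\|T\|/2$ whenever $\eta t\le\frac15\log d$.*

Part (d) shows that a logarithmic waiting time is necessary.

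## 4 Proof Techniques and Extensions

### 4.1 Main Proof Ideas

*Incoherence without a penalty.* Write $X^+=X-\eta\nabla\ell(X)$.

**Lemma 4.1.** *If $\eta\sum_jW_{ij}\|X_j\|^2\le1$, then $\|X_i^+\|^2\le\|X_i\|^2+\eta\sum_jW_{ij}Y_{ij}^2$.*

*Proof.* Let $e_{ij}=\langle X_i,X_j\rangle-Y_{ij}$. Row $i$ of the gradient is $g=\sum_jW_{ij}e_{ij}X_j$. By Cauchy–Schwarz, $\eta\|g\|^2\le\sum_jW_{ij}e_{ij}^2$. Also $\langle g,X_i\rangle=\sum_jW_{ij}e_{ij}(e_{ij}+Y_{ij})$. Hence
$$\|X_i^+\|^2-\|X_i\|^2\le\eta\sum_jW_{ij}(-e_{ij}^2-2e_{ij}Y_{ij})\le\eta\sum_jW_{ij}Y_{ij}^2.\qquad\square$$

Under Assumption 3.3, each step increases $\|X\|_\flat^2$ by at most $\eta K$. The iterates therefore stay in
$$\mathcal F=\{X:\|X\|_\flat\le K^3\}$$
for $K^3/\eta$ steps. We must show that they pass every saddle within this time.

*Freezing the signal.* Call $A_t=U^\top X_t$ the signal. Its initial size is about $\theta=\alpha/\sqrt d$. The update is unstable mainly because of the term $\eta TX_t=\eta U\Sigma A_t$. If $A_t$ is replaced there by a prescribed input, the iterates become Lipschitz functions of $X_0$, and their statistics concentrate at scale $\theta$. The input has only $K^{O(1)}$ parameters. Concentration thus holds for all inputs at once, including the one generated by the actual run.

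*Reflection.* Suppose the signal has so far been small along $v\in\mathbb R^k$. Reflecting $v$ preserves the law of $X_0$ and barely changes the input. Any statistic that changes sign under this reflection must then be small. To state this, define
$$\|v\|_t=\max_{s\le t}\|A_sv\|+\theta\|v\|.$$

**Lemma 4.2.** *In the setting of Theorem 3.4, let $\Phi$ be a fixed $\lambda$-Lipschitz map from $\mathcal F$ to $\mathbb R^{r\times k}$ or $\mathbb R^{k\times k}$. On the event of Lemma A.2, outside a set of probability $e^{-K}$, the following hold for all $t\le K^3/\eta$ and all $v$.*

1. *If $\Phi(XO)=\Phi(X)O$ for all orthogonal $O$, then $\|\Phi(X_t)v\|\le K^{O(1)}\lambda\|v\|_t$.*
2. *If $\Phi(XO)=O^\top\Phi(X)O$ for all orthogonal $O$, then $\mathrm{dist}(\Phi(X_t)v,\mathbb Rv)\le K^{O(1)}\lambda\|v\|_t$.*

We apply this lemma to the errors in the recursions for $A_t$ and $X_t^\top X_t$, which have small Lipschitz constants. A deterministic argument replaces the past signal in $\|v\|_t$ by the current signal. The error then acts multiplicatively, and the smallest singular value of $A_t$ grows geometrically. No gaps between the nonzero eigenvalues of $T$ are needed.

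### 4.2 Extensions

*Unknown rank.* In Theorem 3.1 or 3.2, take any $k\ge r$ and replace $\Gamma$ by $\Gamma k/\epsilon$. The verification in Appendix B is unchanged, and Theorem 3.4(c) gives error at most $\epsilon\sigma_r$ or $\epsilon\lambda_r$, respectively. An upper bound on the rank is thus enough for approximate recovery, at a cost polynomial in $1/\epsilon$.

*Deterministic patterns.* Suppose $\Omega$ is a biregular bipartite graph of density $p$ whose second singular value is at most $\delta/2$ times its first. Then $\sum_jW_{ij}w_j=2$ and $\|D^{1/2}\Xi D^{1/2}\|\le\delta$. For $\delta\le K^{-c_0}$, Theorem 3.4(a) gives approximate recovery of every incoherent $M$, including one chosen after seeing $\Omega$.

## 5 Related Work

Ge, Lee and Ma (2016) and Chen and Li (2019) show that a penalized completion loss has no spurious local minima. Such results yield polynomial running times once random perturbations are added to gradient descent (Jin et al., 2017). Recent nonconvex algorithms reach nearly optimal (Cai, Lu and You, 2026) and optimal (Hariri, 2026) sample sizes through multiscale spectral steps. Their sample bounds are much better than ours, but they do not address gradient descent from a random start.

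The closest results are those of Kim and Chung (2023) and Ma and Fattahi (2024). They treat symmetric completion from a very small initialization, where the early iterations are close to a power method for a fixed matrix. That approximation is unavailable at the standard scale. Small initialization was studied earlier for matrix sensing by Li, Ma and Zhang (2018) and Stöger and Soltanolkotabi (2021). We follow them in tracking the smallest singular value of the signal.

Several other ingredients have precedents. Chen et al. (2019) control a small signal in phase retrieval with auxiliary sequences that flip signs in the data. Our reflection serves a similar purpose but acts on the initialization. Covering a few nonconvex directions by a net resembles the treatment of low-rank Ising models by Koehler, Lee and Risteski (2022). The first inequality of Lemma A.1 is a weighted form of bounds of Bhojanapalli and Jain (2014) and Chen and Li (2019). The near conservation of $L^\top L-R^\top R$ is due to Du, Hu and Lee (2018), and Ye and Du (2021) split a rectangular factorization into symmetric and antisymmetric parts.

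## 6 Conclusion

Gradient descent from a standard random initialization completes incoherent low-rank matrices without a penalty, and the same analysis covers one-sided completion from ultra-sparse samples. It remains open whether this algorithm succeeds from the optimal $O(\mu rn\log n)$ entries, or with a constant step size. Our proof also leaves open the case where the two initial factors have different column norms.

## References

- S. Bhojanapalli and P. Jain. Universal matrix completion. ICML, 2014.
- J.-F. Cai, X. Lu and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.
- E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.
- S. Cao, P. Liang and G. Valiant. One-sided matrix completion from two observations per row. ICML, 2023.
- J. Chen and X. Li. Model-free nonconvex matrix completion. *JMLR*, 2019.
- J. Chen, D. Liu and X. Li. Nonconvex rectangular matrix completion via gradient descent without $\ell_{2,\infty}$ regularization. *IEEE Trans. Inf. Theory*, 2020.
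- Y. Chen, Y. Chi, J. Fan and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Program.*, 2019.
- Y. Chi, Y. M. Lu and Y. Chen. Nonconvex optimization meets low-rank matrix factorization: an overview. *IEEE Trans. Signal Process.*, 2019.
- S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS, 2018.
- S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.
- R. Ge, J. Lee and T. Ma. Matrix completion has no spurious local minimum. NeurIPS, 2016.
- E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139, 2026.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle points efficiently. ICML, 2017.
- D. Kim and H. W. Chung. Rank-1 matrix completion with gradient descent and small random initialization. NeurIPS, 2023.
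- F. Koehler, H. Lee and A. Risteski. Sampling approximately low-rank Ising models. COLT, 2022.
- J. Lee, M. Simchowitz, M. Jordan and B. Recht. Gradient descent only converges to minimizers. COLT, 2016.
- Y. Li, T. Ma and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT, 2018.
- C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.
- J. Ma and S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. COLT, 2024.
- D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.
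- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- T. Ye and S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. NeurIPS, 2021.
- H. R. Zhang, Z. Zhang, H. L. Nguyen and G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213, 2026.

## Appendix A. Proof of Theorem 3.4

The proof has four parts.

- Appendix A.1 gives bounds that hold along the whole trajectory.
- Appendix A.2 proves Lemma 4.2.
- Appendix A.3 shows that the signal grows.
- Appendix A.4 proves local convergence and completes the argument.

**Conventions.** Put
$$\zeta=\max\{\delta,\eta,d^{-1/2}\},\qquad t_*=\lfloor K^3/\eta\rfloor,\qquad\beta_t=(\eta t+1/3)^{-1}.$$
All times are at most $t_*$ unless stated otherwise. We write $x\lesssim y$ if $x\le K^cy$ for an absolute constant $c$ *that does not depend on $c_0$*. We write $\tilde O(y)$ for a quantity of norm $\lesssim y$. The proof uses finitely many conditions of the form $K^c\zeta\le1$. We choose $c_0$ last so that all of them hold, and take $K_0$ large.

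Comparison with an integral gives
$$\beta_t\ge\frac1{2K^3},\qquad\sum_{t\le t_*}\eta\beta_t\le4\log K.\tag{5}$$
Since $\beta_{t+1}\ge\beta_t-\eta\beta_t^2$ and $x-2\eta x^2$ is increasing for $x\le3$,
$$x\le\beta_t\ \text{ and }\ |y|\lesssim\zeta\quad\Longrightarrow\quad x-2\eta x^2+\eta y\le\beta_{t+1}.\tag{6}$$

For any $X$, define
$$A=U^\top X,\qquad B=U^\top JX,\qquad G=X^\top X,\qquad\Lambda=X^\top JX.$$
Let $T'=JTJ$, so that $T'U=0$. In the symmetric case $B$, $\Lambda$ and $T'$ vanish. Equation (4) gives
$$X^+=X+\eta\,(TX-T'X-XG+JX\Lambda-NX).\tag{7}$$

We use two standard facts (Vershynin, 2012), each valid with probability at least $1-2e^{-x^2/2}$. A $\lambda$-Lipschitz function of a standard Gaussian vector is within $\lambda x$ of its mean. The singular values of a standard Gaussian $a\times b$ matrix with $a\ge b$ are within $\sqrt b+x$ of $\sqrt a$.

### A.1 Bounds Along the Trajectory

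Write $[P,P']=\min\{\|P\|_\flat\|P'\|_F,\ \|P\|_F\|P'\|_\flat\}$.

**Lemma A.1.** *For matrices with $m$ rows and compatible widths,*
$$\Big|\sum_{i,j}\Xi_{ij}\langle P_i,Q_j\rangle\langle P'_i,Q'_j\rangle\Big|\le\delta\,[P,P']\,[Q,Q'].\tag{8}$$
*On $\mathcal F$, we have $\|N\|\lesssim\delta$, and the maps $U^\top NX$ and $X^\top NX$ have Lipschitz constants $\lesssim\delta$. Moreover, $\|\nabla\ell\|_F\le K^{10}$, the Hessians of $\ell$ and $\bar\ell$ have norm at most $K^8$, and*
$$\nabla^2\ell(X)[V,V]\ge\langle V,(\mathcal E+N)V\rangle.\tag{9}$$

*Proof.* Let $\mathbf P$ have rows $P_i\otimes P_i'/\sqrt{w_i}$, and define $\mathbf Q$ likewise. The sum in (8) equals $\mathrm{tr}(\mathbf P^\top D^{1/2}\Xi D^{1/2}\mathbf Q)$. Since $\|\mathbf P\|_F\le[P,P']$ and $\|\mathbf Q\|_F\le[Q,Q']$, (8) follows.

Taking $P',Q'$ to be unit vectors gives $\|\Xi\circ(PQ^\top)\|\le\delta\|P\|_\flat\|Q\|_\flat$. Hence $\|N\|\le\delta(K^6+K+1)$ on $\mathcal F$. Also $\|X\|_F^2\le2K^6$ there, because $\sum_iw_i\le2$.

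The derivative of $N$ in direction $V$ is $\dot N=\Xi\circ(VX^\top+XV^\top)$. Each entry of $U^\top\dot NX$ and $X^\top\dot NX$ is $\lesssim\delta\|V\|_F$ by (8), with $V$ measured in Frobenius norm. The other terms in the derivatives of the two maps contain $N$ itself. Since $\mathcal F$ is convex, the Lipschitz bounds follow.

Finally,
$$\nabla^2\ell(X)[V,V]=\tfrac12\sum_{i,j}W_{ij}\big(\langle V_i,X_j\rangle+\langle X_i,V_j\rangle\big)^2+\langle V,(\mathcal E+N)V\rangle.$$
The first term lies between $0$ and $2K^7\|V\|_F^2$, and $\|\mathcal E+N\|\le5K^6$. This proves the claims for $\ell$. The same calculation applies to $\bar\ell$. $\square$

**Lemma A.2.** *Let $b_0=\alpha^2\mathrm{tr}D\le2$. With probability at least $1-1/(2K)$,*
$$\|X_0\|_\flat\le K,\qquad\max\{\|G_0-b_0I\|,\|\Lambda_0\|,\|A_0\|,\|B_0\|\}\le K\theta,\qquad\sigma_r(A_0)\ge K^{-3}\theta.$$

*Proof.* The conditions $U^\top U=I$ and $U^\top JU=0$ show that $U^\top DU$ is $I/d$ in the symmetric case and $\frac12(1/n+1/d)I$ in the rectangular case. So $A_0$ has i.i.d. centered Gaussian entries with variance in $[\theta^2/2,\theta^2]$. The same holds for $B_0$, unless it is zero.

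The upper bounds now follow from the two Gaussian facts, with failure probability $O(e^{-K})$. Use $x=K/2$ for each of the $m\le e^K$ rows. Use $x=\sqrt{2K}$ for $A_0$, $B_0$ and the blocks of $X_0$.

In an $r\times r$ standard Gaussian matrix, the distance from a column to the span of the others is distributed as $|\mathcal N(0,1)|$. The smallest singular value is at least $r^{-1/2}$ times the least such distance. It is therefore below $x$ with probability at most $r^{3/2}x$. Apply this to the first $r$ columns of $A_0$ with $x=\sqrt2K^{-3}$. $\square$

All later statements about the actual iterates are made on this event.

**Lemma A.3.** *For all $t\le t_*$,*
$$\|X_t\|_\flat^2\le2K^4,\qquad\|\Lambda_t\|_F+\|B_t\|_F\lesssim\zeta,\qquad E_t\preceq\beta_tI.$$

*Proof.* The hypothesis of Lemma 4.1 holds on $\mathcal F$, since $\eta K^7\le1$. By induction, $\|X_t\|_\flat^2\le K^2+K\eta t\le2K^4$.

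The matrix $\mathcal E+N=W\circ(XX^\top-Y)$ anticommutes with $J$. Hence $\Lambda^+=\Lambda+\eta^2(\nabla\ell)^\top J\nabla\ell$, and $\|\Lambda_t\|\lesssim\theta+t\eta^2\lesssim\zeta$. Equation (7) now reads
$$X^+=X-\eta(E+T')X+\tilde O(\eta\zeta).$$
It follows that $B^+=(I-\eta\Sigma)B(I-\eta G)+\tilde O(\eta\zeta)$. Both outer factors are contractions, so $\|B_t\|\lesssim\zeta$.

Using $T'T=0$, the same equation gives
$$E^+=(I-\eta T-\eta T')(E-2\eta E^2)(I-\eta T-\eta T')+\tilde O(\eta\zeta).$$
The outer factors are again contractions. Since $E_0\preceq3I=\beta_0I$, the last claim follows from (6) by induction. $\square$

In particular, $X_\perp=(I-UU^\top)X$ satisfies $\|X_{\perp,t}\|^2\le\beta_t$.

### A.2 Proof of Lemma 4.2

We prescribe the signal once per block of steps, so that the number of parameters does not depend on $\eta$. Let $\nu=\lceil K^{-20}/\eta\rceil$ be the block length, and put $\tau=\nu\eta\le2K^{-20}$. There are at most $K^{23}+1$ blocks. For block $q$, define
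$$\mathcal C_q=\{X:\|X\|_\flat^2\le2K^4,\ XX^\top\preceq T+\beta_{q\nu}I\}.$$
This set is closed, convex and invariant under $X\mapsto XO$ for orthogonal $O$. Let $\Pi_q$ be the Frobenius projection onto it, and write $\mathcal G(X)=X-\eta\nabla\ell(X)$.

An *input* is a sequence $h=(h_q)$ of $r\times k$ matrices. For every input and every $X_0$, set
$$Z_0=\Pi_0(X_0),\qquad Z_{q+1}=\Pi_{q+1}\big(\mathcal G^\nu(Z_q)+\tau U\Sigma(h_q-U^\top Z_q)\big).$$
Define $X^h_{q\nu+l}(X_0)=\mathcal G^l(Z_q)$ for $0\le l<\nu$. By construction,
$$X_t^{hO}(X_0O)=X_t^h(X_0)\,O\qquad\text{for orthogonal }O.\tag{10}$$
By Lemma A.3, the input $h_q=A_{q\nu}$ reproduces the actual iterates.

**Lemma A.4.** *Every $X_t^h(X_0)$ lies in $\mathcal F$, and*
$$\|X_t^h(X_0)-X_t^{h'}(X_0')\|_F\lesssim\|X_0-X_0'\|_F+\max_{q\nu\le t}\|h_q-h_q'\|_F.$$

*Proof.* Fix $Z,Z'\in\mathcal C_q$ and put $\beta=\beta_{q\nu}$. By Lemma 4.1, their next $\nu$ iterates stay in $\mathcal F$. They move by at most $\tau K^{10}$, so they stay in the convex set $\{X\in\mathcal F:E\preceq2\beta I\}$. On that set,
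$$\mathcal E+N+T=XX^\top-JEJ+N\succeq-3\beta I.$$

Let $\mathcal H_l$ be the Hessian of $\ell$ averaged along the segment from $\mathcal G^l(Z)$ to $\mathcal G^l(Z')$. Let $\mathcal T$ denote left multiplication by $T$. These operators are self-adjoint. By Lemma A.1, $\|\mathcal H_l\|\le K^8$ and $\mathcal H_l+\mathcal T\succeq-3\beta$.

The difference between the values of $\mathcal G^\nu-\tau\mathcal T$ at $Z$ and $Z'$ is the image of $Z-Z'$ under
$$(I-\eta\mathcal H_{\nu-1})\cdots(I-\eta\mathcal H_0)-\tau\mathcal T.$$
This operator is within $\tau^2K^{16}\le\tau\beta$ of $I-\eta\sum_l(\mathcal H_l+\mathcal T)$, whose spectrum lies in $[0,1+3\tau\beta]$. Since projections onto convex sets are nonexpansive,
$$\|Z_{q+1}-Z_{q+1}'\|_F\le(1+4\tau\beta_{q\nu})\|Z_q-Z_q'\|_F+\tau\|h_q-h_q'\|_F.$$
As in (5), $\sum_q\tau\beta_{q\nu}\le4\log K$, so the factors multiply to at most $K^{16}$. Within a block, distances grow by at most $e^{\tau K^8}\le2$. $\square$

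*Proof of Lemma 4.2.* For a deterministic input $h$, let $\bar\Phi_t(h)=\mathbb E\,\Phi(X_t^h(X_0))$. The expectation is over the unconditioned Gaussian law of $X_0$.

The matrix $X_0$ is a $\theta$-Lipschitz function of a standard Gaussian matrix. By Lemma A.4, each entry of $\Phi(X_t^h(X_0))$ is a function of that matrix with Lipschitz constant $\lesssim\lambda\theta$.

Take a $\theta$-net of the inputs with $\max_q\|h_q\|_F\le K^3$. In each block, also take $O(1/\theta)$ times such that every time in the block is within $\theta/\eta$ steps of one of them. Since $\log(1/\theta)\le K$, the logarithm of the number of chosen pairs $(h,t)$ is $\lesssim1$. Gaussian concentration and a union bound give
$$\|\Phi(X_t^h(X_0))-\bar\Phi_t(h)\|_F\lesssim\lambda\theta\tag{11}$$
for all chosen pairs, with probability at least $1-e^{-K}$. Lemma A.4 and the bound $\|\nabla\ell\|_F\le K^{10}$ extend (11) to all times and all inputs in the ball. In particular, (11) holds for the actual input $h_q=A_{q\nu}$.

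Now let $v$ be a unit vector and $O=I-2vv^\top$. Since $\|h_qO-h_q\|_F=2\|h_qv\|$, Lemma A.4 gives
$$\|\bar\Phi_t(h)-\bar\Phi_t(hO)\|_F\lesssim\lambda\max_{q\nu\le t}\|h_qv\|.\tag{12}$$
The matrices $X_0O$ and $X_0$ have the same law. By (10), $\bar\Phi_t(hO)$ equals $\bar\Phi_t(h)O$ in case 1 and $O\bar\Phi_t(h)O$ in case 2. Applying the difference in (12) to $v$ therefore gives $2\bar\Phi_t(h)v$ in case 1 and $2(I-vv^\top)\bar\Phi_t(h)v$ in case 2.

These statements about $\bar\Phi_t$ are deterministic and hold for all $h$ and $v$. Substituting the actual input and using (11) proves the lemma. $\square$

### A.3 Growth of the Signal

**Lemma A.5.** *Outside a further event of probability $2e^{-K}$,*
$$A_{t+1}=\big[(I+\eta\Sigma)A_t+\eta\phi_t\big](I-\eta G_t),\tag{13}$$
$$G_{t+1}=G_t-2\eta G_t^2+\eta\,(2A_t^\top\Sigma A_t+\psi_t)(I-\eta G_t),\tag{14}$$
*where $\|\psi_t\|\lesssim\zeta$ and, for all $t$ and $v$,*
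$$\|\phi_tv\|+\mathrm{dist}(\psi_tv,\mathbb Rv)\lesssim\zeta\|v\|_t.\tag{15}$$

*Proof.* Expanding (7) gives (13) and (14) with
$$\phi=(B\Lambda-U^\top NX+\eta\Sigma AG)(I-\eta G)^{-1},$$
$$\psi=\big(2\Lambda^2-2B^\top\Sigma B-2X^\top NX+\eta(\nabla\ell)^\top\nabla\ell+2\eta A^\top\Sigma AG\big)(I-\eta G)^{-1}.$$
In these formulas, replace $B$ and $\Lambda$ by their projections onto the centered Frobenius ball whose radius is the bound in Lemma A.3. This does not change their values along the trajectory.

The resulting maps on $\mathcal F$ have norms and Lipschitz constants $\lesssim\zeta$. For the terms containing $N$, this is Lemma A.1. In the terms containing $B$ and $\Lambda$, both factors have norm $\lesssim\zeta$ and Lipschitz constant $\lesssim1$. The other terms carry a factor $\eta$, and $(I-\eta G)^{-1}$ has norm and Lipschitz constant $\lesssim1$.

Finally, $\phi(XO)=\phi(X)O$ and $\psi(XO)=O^\top\psi(X)O$. Lemma 4.2 gives (15). $\square$

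The total failure probability is now at most $1/K$, and the rest of the proof is deterministic. We first show that the signal in a direction cannot have been much larger in the past than it is now.

**Lemma A.6.** *For all $t$ and $v$, we have $\|v\|_t\lesssim\|A_tv\|+\theta\|v\|$.*

*Proof.* We prove $\|v\|_t\le Q(\|A_tv\|+\theta\|v\|)$ by induction on $t$, for a constant $Q\lesssim1$ fixed at the end. The induction hypothesis and (15) give, for $c_0$ large enough,
$$\|\phi_lv\|+\mathrm{dist}(\psi_lv,\mathbb Rv)\le K^{-3}(\|A_lv\|+\theta\|v\|)\qquad\text{for all }l<t\text{ and all }v.\tag{16}$$
This is the only use of the hypothesis, so no constant below depends on $Q$.

Fix a unit vector $v_t$ and put $\omega=\|A_tv_t\|+\theta$. Transport it backward by $v_l=(I-\eta G_l)v_{l+1}$. Then $0<\|v_l\|\le1$.

*Step 1: the signal along $v_l$ is at most $\omega$.* By (13),
$$A_{l+1}v_{l+1}=(I+\eta\Sigma)A_lv_l+\eta\phi_lv_l.$$
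Since $\sigma\ge K^{-3}$, (16) gives $\|A_{l+1}v_{l+1}\|\ge\|A_lv_l\|-\eta K^{-3}\theta$. Summing, $\|A_lv_l\|\le\omega$ for all $l\le t$.

*Step 2: $v_l$ is nearly an eigenvector of $G_l$.* Write $\psi_lv_l=\rho_lv_l+y_l$ with $y_l\perp v_l$. Then $|\rho_l|\lesssim\zeta$, and $\|y_l\|\le\omega$ by (16). Define
$$g_l(x)=x-2\eta x^2+\eta\rho_l(1-\eta x).$$
By (14) and Step 1,
$$G_{l+1}v_{l+1}=g_l(G_l)v_{l+1}+\eta(2A_l^\top\Sigma A_lv_l+y_l)=g_l(G_l)v_{l+1}+\tilde O(\eta\omega).$$
Starting from $b_0$, set $b_{l+1}=\max\{g_l(b_l),0\}$. By (6), $0\le b_l\le\beta_l$. Put $z_l=(G_l-b_lI)v_l$. Because $G_{l+1}\succeq0$,
$$\|z_{l+1}\|\le\|(G_{l+1}-g_l(b_l)I)v_{l+1}\|.$$
Factoring the quadratic $g_l$ gives
$$(g_l(G_l)-g_l(b_l)I)v_{l+1}=\big[(1-2\eta b_l-\eta^2\rho_l)I-2\eta G_l\big](I-\eta G_l)^{-1}z_l.$$
The matrix multiplying $z_l$ is symmetric, with eigenvalues in $[0,1+\eta^2]$. Thus $\|z_{l+1}\|\le(1+\eta^2)\|z_l\|+\tilde O(\eta\omega)$. Since $\|z_0\|\le K\theta$ and $(1+\eta^2)^{t_*}\le2$, we obtain $\|z_l\|\lesssim\omega$ for all $l\le t$.

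*Step 3: the direction barely turns.* We have the identity
$$v_{l+1}=(1-\eta b_l)^{-1}\big[v_l+\eta(I-\eta G_l)^{-1}z_l\big].$$
By (5), the product of the factors $(1-\eta b_l)^{-1}$ over any interval is at most $K^8$. For every $s\le t$, it follows that $v_t=\pi_sv_s+\tilde O(\omega)$ with a scalar $1\le\pi_s\le K^8$. Step 1 and $\|A_s\|\lesssim1$ give $\|A_sv_t\|\lesssim\omega$.

Hence $\|v_t\|_t\lesssim\omega$, with a constant independent of $t$ and $Q$. Taking $Q$ to be that constant closes the induction. $\square$

**Lemma A.7.** *There is a time $t_1$ with $\eta t_1=O(\sigma^{-1}\log(m/\alpha))$ such that*
$$\sigma_r(A_t)\ge\sqrt\sigma/2\quad\text{and}\quad\|X_{\perp,t}\|\le\sqrt\sigma/100\qquad\text{for }t_1\le t\le t_*.$$

*Proof.* By (15) and Lemma A.6, $\|\phi_tv\|\lesssim\zeta\|S_tv\|$ for all $v$, where $S_t=\binom{A_t}{\theta I}$. Since $S_t$ has full column rank, $\phi_t=(\phi_tS_t^\dagger)S_t$ with $\|\phi_tS_t^\dagger\|\lesssim\zeta$. Thus (13) becomes
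$$A_{t+1}=\big(I+\eta\Sigma+\tilde O(\eta\zeta)\big)A_t(I-\eta G_t)+\tilde O(\eta\zeta\theta).\tag{17}$$
Put $a_t=\sigma_r(A_t)$. Since $G=A^\top A+X_\perp^\top X_\perp$,
$$A(I-\eta G)=A(I-\eta A^\top A)\big[I-\eta(I-\eta A^\top A)^{-1}X_\perp^\top X_\perp\big].$$
The function $x(1-\eta x^2)$ is increasing on $[0,\|A_t\|]$, and $\|X_{\perp,t}\|^2\le\beta_t$. So the $r$th singular value of this product is at least $a_t(1-\eta a_t^2)(1-2\eta\beta_t)$. Whenever $a_t\ge K^{-11}\theta$, (17) therefore gives
$$a_{t+1}\ge a_t\exp\big(\eta(\tfrac34\sigma-a_t^2-2\beta_t)\big).$$

Let $\tilde a_t=\min\{a_t,\sqrt\sigma/2\}$. Since $xe^{-\eta x^2}$ is also increasing on $[0,\|A_t\|]$,
$$\tilde a_{t+1}\ge\min\big\{\sqrt\sigma/2,\ \tilde a_te^{\eta(\sigma/2-2\beta_t)}\big\}.$$
We start with $\tilde a_0\ge K^{-3}\theta$. By (5) and induction, $\tilde a_t\ge K^{-11}\theta$ at all times, so the recursion always applies.

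Once $\eta t\ge10^4/\sigma$, we have $\beta_t\le10^{-4}\sigma$, which gives the bound on $X_\perp$. From then on, $\tilde a_t$ grows by a factor of at least $e^{\eta\sigma/4}$ per step until it reaches $\sqrt\sigma/2$, and it stays there. The bound on $t_1$ follows because $K\le m$ and $1/\theta\le m/\alpha$. $\square$

### A.4 Local Convergence

Define the region
$$\mathcal R=\{X\in\mathcal F:\ \sigma_r(A)\ge\sqrt\sigma/3,\ \|X_\perp\|\le\sqrt\sigma/60\}.$$

**Lemma A.8.** *For $X\in\mathcal R$,*
$$\|\mathcal EX\|_F^2\ge\frac\sigma{90}\big(\|\mathcal E\|_F^2-\chi\big),\tag{18}$$
*where $\chi=0$ if $k=r$ and $\chi=10k\|X_\perp\|^4$ otherwise. Under the hypotheses of Theorem 3.4(b), we also have $\|NX\|_F\lesssim\delta\|\mathcal E\|_F$.*

*Proof.* Let $\hat U=U$ in the symmetric case and $\hat U=(U,\ JU)$ in the rectangular case. The projector $P=\hat U\hat U^\top$ commutes with $J$. Put $H=(I-P)X$ and $a=\sigma_r(A)$. Then $\|H\|,\|B\|\le\|X_\perp\|\le a/20$.

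With $V=(I-P/2)\mathcal E\hat U$, we have
$$\mathcal E=V\hat U^\top+\hat UV^\top+HH^\top-JHH^\top J.\tag{19}$$
The first two terms sum to $\mathcal EP+P\mathcal E(I-P)$, whose Frobenius norm is at most $\sqrt2\|\mathcal EP\|_F$. Also $\|\mathcal EP\|_F\le\sqrt2\|\mathcal EU\|_F$, because $\mathcal EJ=-J\mathcal E$. Hence $\|\mathcal E\|_F\le2\|\mathcal EU\|_F+2\|HH^\top\|_F$. Writing $X=UA+X_\perp$ gives
$$\|\mathcal EX\|_F\ge a\|\mathcal EU\|_F-\tfrac a{20}\|\mathcal E\|_F\ge a\big(0.45\|\mathcal E\|_F-\|HH^\top\|_F\big).\tag{20}$$

For $k>r$, (18) follows from $\|HH^\top\|_F^2\le k\|X_\perp\|^4$ and $(x-y)_+^2\ge x^2/2-y^2$ for $x,y\ge0$. For $k=r$, the matrix $A$ is square, and the identity $(I-P)\mathcal EU=HA^\top-JHB^\top$ gives
$$\|H\|_F\le\frac{20}{19a}\|\mathcal E\|_F.\tag{21}$$
Thus $\|HH^\top\|_F\le\|\mathcal E\|_F/19$, and (20) again gives (18).

For the last claim, $N=\Xi\circ E$ equals $\Xi\circ\mathcal E$ in the symmetric case and $\frac12\Xi\circ\mathcal E$ in the rectangular case. We have $NX=N\hat U\hat U^\top X+NH$, and $\|NH\|_F\lesssim\delta\|\mathcal E\|_F$ by (21). It remains to bound $(\Xi\circ\mathcal E)\hat U$, which we do term by term using (19).

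- Row $i$ of $(\Xi\circ(V\hat U^\top))\hat U$ is $V_i^\top\sum_j\Xi_{ij}\hat U_j\hat U_j^\top$. For fixed $i$, the value $J_{jj}$ is the same for all $j$ with $\Xi_{ij}\ne0$. The hypothesis of part (b) therefore bounds this row by $2\delta\|V_i\|$.
- By (8), $\langle(\Xi\circ(\hat UV^\top))\hat U,Z\rangle\le\delta\|\hat U\|_\flat^2\|V\|_F\|Z\|_F$ for every $Z$.
- By (8), $\langle(\Xi\circ(HH^\top))\hat U,Z\rangle\le\delta\|H\|_\flat\|\hat U\|_\flat\|H\|_F\|Z\|_F$ for every $Z$. The same holds with $JH$ in place of $H$.

Here $\|\hat U\|_\flat\lesssim1$, $\|H\|_\flat\le\|X\|_\flat+\|\hat U\|_\flat\|X\|\lesssim1$, and $\|V\|_F\le\|\mathcal E\|_F$. Together with (21), these bounds prove the claim. $\square$

*Proof of Theorem 3.4.* Suppose $X\in\mathcal R$ and $X^+\in\mathcal F$. Since $\eta K^8\le1$, smoothness of $\bar\ell$ gives
$$\bar\ell(X^+)\le\bar\ell(X)-\tfrac\eta2\|\mathcal EX\|_F^2+\tfrac\eta2\|NX\|_F^2.$$
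The quantity $\|\mathcal E\|_F^2$ equals $4\bar\ell$ in the symmetric case and $8\bar\ell$ in the rectangular case. By Lemmas A.7 and A.8, for $t_1\le t<t_*$,
$$\|\mathcal E_{t+1}\|_F^2\le\Big(1-\frac{\eta\sigma}{45}\Big)\|\mathcal E_t\|_F^2+\frac{\eta\sigma}{45}\chi_t+4\eta\|N_tX_t\|_F^2.\tag{22}$$
Throughout this interval, $\|\mathcal E_t\|_F\lesssim1$ and $\|N_tX_t\|_F\lesssim\delta$.

*Part (a).* Iterating (22) gives $\|\mathcal E_t\|_F\lesssim e^{-\sigma\eta(t-t_1)/90}+\delta$. This implies the claim for a large enough $c_1$. Note that $\tau_0\le c_1K^2\le K^3/4$.

*Part (b).* By Lemma A.8, (22) improves to
$$\|\mathcal E_{t+1}\|_F^2\le(1-\eta\sigma/50)\|\mathcal E_t\|_F^2.\tag{23}$$
This proves the claim up to time $t_*$ and gives $\|\mathcal E_{t_*}\|_F\le e^{-K^2/300}$.

As long as later iterates remain in $\mathcal R$, (23) continues to hold, and each step has length $\lesssim\eta\|\mathcal E_t\|_F$. The total displacement from $X_{t_*}$, including the next step, is therefore at most $e^{-2K}$. Such a displacement changes $\|X\|_\flat$ by at most $\sqrt m\,e^{-2K}\le1$. It changes $\sigma_r(A)$ and $\|X_\perp\|$ by less than $\sqrt\sigma/200$. By Lemmas A.3 and A.7, the next iterate is again in $\mathcal R$. Induction extends (23) to all later times.

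*Part (c).* For $\eta t\ge K^3/4$, we have $t\ge t_1$ and $\chi_t\le10K\beta_t^2\le160K^{-5}$. Iterating (22) from that time gives, for $\eta t\ge K^3/2$,
$$\|\mathcal E_t\|_F^2\le160K^{-5}+\tilde O(e^{-K^2/200}+\delta^2)\le K^{-4}.$$

*Part (d).* By (17), $\|A_{t+1}\|+\theta\le(1+2\eta)(\|A_t\|+\theta)$. For $\eta t\le\frac15\log d$, this gives $\|A_t\|^2\le4K^2d^{-1/5}\le\sigma/2$. The claim follows from $U^\top\mathcal EU=AA^\top-BB^\top-\Sigma$. $\square$

## Appendix B. Proofs of Theorems 3.1 and 3.2

We verify Assumption 3.3 using two published bounds. Let $S_a$ be independent, centered, symmetric $m\times m$ random matrices with $\|\sum_a\mathbb ES_a^2\|\le v$. If $\|S_a\|\le b$ for all $a$, the matrix Bernstein inequality (Tropp, 2012) states that
$$\Pr\Big[\Big\|\sum_aS_a\Big\|\ge x\Big]\le2m\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).\tag{24}$$
Without a uniform bound on the summands, Tropp (2016) gives
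$$\mathbb E\Big\|\sum_aS_a\Big\|=O\Big(\sqrt{v\log(2m)}+\log(2m)\big(\mathbb E\max_a\|S_a\|^2\big)^{1/2}\Big).\tag{25}$$

*Proof of Theorem 3.1.* Rescale so that $\max\{2\sigma_1,\alpha^2\}=1$. Then $1/\sigma\le\kappa$, $\|U\|_\flat^2\le\mu r$, $\log(m/\alpha)=O(\log n)$, and $\Delta=0$. The following statements hold together with probability at least $1-n^{-2}$.

- By Chernoff's bound, each row and column has at most twice its expected number of observations. Hence $\sum_jW_{ij}w_j\le4$. Since $|T_{ij}|\le\mu r\sqrt{w_iw_j}$, we also have $\sum_jW_{ij}Y_{ij}^2\le4\mu^2r^2w_i$.
- Apply (24) to $D^{1/2}\Xi D^{1/2}$, with one summand per entry of $M$. Here $b,v\le4/(pd)$, so its norm is $O(\sqrt{\log n/(pd)})$.
- For each $i$, apply (24) to $\sum_j\Xi_{ij}U_jU_j^\top$. Here $b,v\le\mu r/(pd)$, so its norm is $O(\sqrt{\mu r\log n/(pd)})$.

Since $\Gamma\ge2$, we can take $K$ to be a fixed power of $\Gamma$ with $K\ge\max\{K_0,2/\gamma\}$ that satisfies items 1 and 2 of Assumption 3.3. Take $\delta=O(\sqrt{\mu r\log n/(pd)})$. Because $d\ge pd\ge\Gamma^c$, all hypotheses of Theorem 3.4(b) hold when $c$ is large. The total failure probability is at most $n^{-2}+1/K\le\gamma$.

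In the original units, the conclusion is
$$\|L_tR_t^\top-M\|_F\le2\kappa\sigma_r\,e^{-\eta\sigma_rt/100}$$
once $\eta\sigma_rt$ exceeds a fixed multiple of $\log n$. Since $2\kappa\le n$, enlarging $c$ absorbs the factor $2\kappa$. $\square$

*Proof of Theorem 3.2.* Rescale so that $\bar\lambda=1$. Incoherence gives $\|U\|_\flat^2\le\mu r$ and $M_{ai}^2\le\mu^2r^2/d$. So the entries of $T$ and $\widehat T$ are at most $\mu^2r^2/d$ in absolute value.

Let $\xi_a\in\{0,1\}^d$ indicate the observed entries of row $a$, and let $|\xi_a|$ be their number. Since $\mathbb Ee^{|\xi_a|}\le e^{2C}$,
$$\Pr\big[\max_a|\xi_a|>2C+x\big]\le ne^{-x}.\tag{26}$$
Define $W^{(a)}_{ij}=\xi_{ai}\xi_{aj}/\mathbb E[\xi_{ai}\xi_{aj}]$. Then
$$\Xi=\frac1n\sum_a(W^{(a)}-\mathbf 1\mathbf 1^\top),\qquad\Delta=\frac1n\sum_a(W^{(a)}-\mathbf 1\mathbf 1^\top)\circ(M_aM_a^\top-T).$$
The second identity uses $\sum_a(M_aM_a^\top-T)=0$.

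Let $F_a$ be deterministic symmetric matrices with entries in $[-1,1]$. The matrix $W^{(a)}\circ F_a$ is supported on a principal block of size $|\xi_a|$, and its entries are bounded by $p^{-2}$. Therefore
$$\mathbb E(W^{(a)}\circ F_a)^2\preceq p^{-4}\,\mathbb E\big[|\xi_a|^2\mathrm{diag}(\xi_a)\big]\preceq4C^2p^{-3}I\preceq4d^3I.$$
Centering can only reduce this second moment. By (26), the largest centered summand has root mean square norm $O(d^2\log n)$. Hence (25) gives
$$\mathbb E\Big\|\frac1{nd}\sum_a(W^{(a)}-\mathbf 1\mathbf 1^\top)\circ F_a\Big\|=O\big(\sqrt{d/n}\,\log^2n\big).$$
Apply this with $F_a=\mathbf 1\mathbf 1^\top$ and with $F_a=d(M_aM_a^\top-T)/(2\mu^2r^2)$. By Markov's inequality, item 3 of Assumption 3.3 holds with $\delta=O(\Gamma^2\sqrt{d/n})$, with probability at least $1-\gamma/4$.

By Chernoff's bound and (26), with probability at least $1-n^{-2}$ we have $n_{ii}\le2np$ for all $i$ and $\max_a|\xi_a|=O(C+\log n)$. Then
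$$\sum_jW_{ij}w_j\le\frac{n_{ii}\max_a|\xi_a|}{ndp^2}=O(\log n),\qquad\sum_jW_{ij}\widehat T_{ij}^2=O(\mu^4r^4\log n)\,w_i.$$

Fix $c'$ large enough that the stated $t$ satisfies $\eta t\ge\tau_0$ and $e^{-\sigma\eta t/200}\le n^{-2}$. Next take $K$ to be a fixed power of $\Gamma$ such that items 1 and 2 hold, $K\ge\max\{K_0,2/\gamma\}$, and $\eta t\le K^3$. For large enough $c$, Theorem 3.4(a) applies and gives
$$\|X_tX_t^\top-T\|_F\le n^{-2}+K^{c_1}\delta\le\epsilon/\kappa=\epsilon\lambda_r.$$
The total failure probability is at most $\gamma/4+n^{-2}+1/K\le\gamma$. $\square$
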